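# A SHORT CONVERGENCE PROOF FOR THE VARIANCE-BASED PROXIMAL BACKWARD-FORWARD ALGORITHM WITH LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the almost sure convergence theorem of He and Long for their line search algorithm for stochastic mixed variational inequalities. The assumptions are theirs: a solution exists, the mean mapping is $g$-pseudomonotone, the oracle and its random Lipschitz modulus are square integrable, and the batches used are independent i.i.d. samples whose sizes have summable reciprocals. The original proof depends on empirical process theory. Ours replaces that theory by a geometric series and Chebyshev's inequality. It also shows that the whole sequence converges, with estimates that have no explicit dependence on the dimension.

**Key words:** *stochastic mixed variational inequality, stochastic approximation, $g$-pseudomonotone, line search, correlated error*

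**Mathematics Subject Classification:** *65K15, 90C33, 90C15*

## 1 Introduction

Consider a proper lower semicontinuous convex function $g:\mathbb R^n\to(-\infty,+\infty]$ and a mapping $F(x):=\mathbb E[f(x,\xi)]$, where $\xi$ is a random element of a space $\Xi$ and $f:\mathbb R^n\times\Xi\to\mathbb R^n$ is measurable. The stochastic mixed variational inequality (SMVI) asks for $x\in\operatorname{dom}g$ with

$$\langle F(x),y-x\rangle+g(y)-g(x)\ge0,\quad\forall y\in\operatorname{dom}g.\tag{1.1}$$

We write $X^*$ for its solution set. When $g$ is an indicator function, (1.1) is a stochastic variational inequality (SVI).

Stochastic approximation goes back to Robbins and Monro [8], and Jiang and Xu [7] applied it to the SVI. Iusem et al. [5] and Boţ et al. [2] used growing batches in the extragradient method and in Tseng's method [10], respectively, with a known Lipschitz constant. Iusem et al. [6] replaced knowledge of this constant by a line search, and Yang et al. [14] gave a line search method with a single projection. He and Long [4] extended the latter to the SMVI. Their main result is the almost sure convergence theorem [4, Theorem 3.11].

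The difficulty in these line search methods is that the trial point depends on the batch that tests it, so the oracle error there is not an average of independent terms. In [6] this error is bounded through the supremum of an empirical process over a ball. The proof in [4] adapts that bound, and its constants involve fourth moments and the dimension.

Two recent papers avoid empirical processes for other algorithms. Both work with a deterministic Lipschitz constant for all samples and a uniformly bounded variance. Xiao et al. [13, Lemma 3.5] study an extragradient method on a compact set. They compare the trial point with the noise-free point of the previous step size, and pay for each change of step size. Wang et al. [11, Lemma 3] study composite minimization. They compare with the noise-free point of the accepted step size, and sum the errors over the finitely many possible step sizes; they credit ChatGPT with this idea.

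The comparison in [11] is the closest earlier work, and we use it. It does not apply as it stands in the setting of [4], where the Lipschitz modulus is random and unbounded. There the step size may take infinitely many values, and the comparison produces a product of two random variables that need not be square integrable.

**Contributions.** We work under assumptions $(A0)$–$(A3)$ of [4], recalled below: a square integrable Lipschitz oracle, solvability, $g$-pseudomonotonicity, and i.i.d. batches with $\sum_k1/N_k<\infty$.

(a) We control the correlated error by two observations (Lemma 3.4). First, each error is multiplied by its step size, so the sum over *all* step sizes is a geometric series. Second, a batch with a large Lipschitz modulus is so rare that on it the line search test can be ignored.

(b) We prove [4, Theorem 3.11] for the full parameter range of [4], using second moments only, and show that the whole sequence converges (Theorem 3.6). The proof uses no lemma of [4] or [6], no uniform law of large numbers and no Burkholder–Davis–Gundy inequality.

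(c) The same estimate gives, with new constants, the sublinear rate and the oracle complexity for the batch sizes of [4]. It also gives the finite-horizon linear rate under an error bound and geometrically growing batches.

Section 2 lists the tools. Section 3 contains the algorithm and the convergence proof, Section 4 the rates, and Section 5 a conclusion.

## 2 Preliminaries

For a random vector $Z$, put $|Z|_2:=(\mathbb E\|Z\|^2)^{1/2}$. For a sample $\xi^N=\{\xi_j\}_{j=1}^N$, put $\widehat F(x,\xi^N):=\frac1N\sum_{j=1}^Nf(x,\xi_j)$. The proximal operator and the natural residual are

$$\operatorname{prox}_{ag}(u):=\operatorname*{argmin}_y\Big\{g(y)+\frac1{2a}\|y-u\|^2\Big\},\qquad H(x):=\|x-\operatorname{prox}_g[x-F(x)]\|.$$

**Assumption 2.1** $(A0)$**.** There is a measurable $\mathcal L:\Xi\to[1,\infty)$ with $\mathbb E[\mathcal L(\xi)^2]<\infty$ such that, almost surely,

$$\|f(x,\xi)-f(y,\xi)\|\le\mathcal L(\xi)\|x-y\|,\quad\forall x,y\in\mathbb R^n.$$

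Moreover, $\mathbb E\|f(x,\xi)\|^2<\infty$ for some, and hence every, $x$.

In [4] these moments are assumed to be of some order $p\ge2$, which implies the above. Set

$$L:=\mathbb E[\mathcal L(\xi)],\qquad\Lambda:=|\mathcal L(\xi)|_2,\qquad\delta(x):=|f(x,\xi)-F(x)|_2.$$

Then $1\le L\le\Lambda$, and $F$ is $L$-Lipschitz.

**Lemma 2.1** ([1])**.** *For $a>0$, the map $\operatorname{prox}_{ag}$ is nonexpansive, and $p=\operatorname{prox}_{ag}(u)$ if and only if $(u-p)/a\in\partial g(p)$.*

Problem (1.1) reads $-F(x)\in\partial g(x)$. Hence, for each $a>0$, $X^*$ is the set of fixed points of $x\mapsto\operatorname{prox}_{ag}[x-aF(x)]$. In particular, $X^*$ is the zero set of the continuous function $H$.

**Lemma 2.2.** *Under $(A0)$, for an i.i.d. sample $\xi^N$ and deterministic $u,v\in\mathbb R^n$,*

$$|\widehat F(u,\xi^N)-F(u)|_2\le\frac{\delta(v)+\Lambda\|u-v\|}{\sqrt N}.$$

*Proof.* Variances of independent vectors add, so the left side is $\delta(u)/\sqrt N$. Centering does not increase $|\cdot|_2$, so $\delta(u)\le\delta(v)+|f(u,\xi)-f(v,\xi)|_2\le\delta(v)+\Lambda\|u-v\|$. □

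**Lemma 2.3** (Doob; see [12, Chapter 11])**.** *A nonnegative supermartingale converges almost surely to a finite limit.*

## 3 Algorithm and Convergence Analysis

### 3.1 Algorithm

**Algorithm 1** (He and Long [4])

**Initialization:** Take $x^0\in\mathbb R^n$, $\gamma,\theta\in(0,1)$, batch sizes $N_k\in\mathbb N$, and

$$\beta\in\Big(1-\tfrac1{\sqrt2},\,1+\tfrac1{\sqrt2}\Big),\qquad0<\mu<\sqrt{\frac{2\beta-\beta^2-1/2}{3\beta^2}}.$$

Let $\Gamma:=\{\gamma\theta^l:l=0,1,\dots\}$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Draw a batch $\xi^k$ of size $N_k$ and put $G_k:=\widehat F(\cdot,\xi^k)$.

**Step 2.** With $y^k(a):=\operatorname{prox}_{ag}[x^k-aG_k(x^k)]$, let $\alpha_k$ be the largest $a\in\Gamma$ satisfying

$$a\|G_k(y^k(a))-G_k(x^k)\|\le\mu\|y^k(a)-x^k\|.\tag{3.1}$$

**Step 3.** Put $y^k:=y^k(\alpha_k)$, draw a batch $\eta^k$ of size $N_k$, and set

$$x^{k+1}:=(1-\beta)x^k+\beta\big(y^k+\alpha_k(G_k(x^k)-\widehat F(y^k,\eta^k))\big).\tag{3.2}$$

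The parameter conditions give

$$A:=1-2(1-\beta)^2-6\beta^2\mu^2\in(0,1),\qquad\beta^2<3.$$

**Remark 3.1.** In [4], Step 1 redraws the batch if $y^k(\gamma)=x^k$, in order to make the line search finite. Proposition 3.2 shows that it is finite in any case. Our proof uses only Steps 2 and 3 and the distribution of the batches actually used, which assumption $(A3)$ prescribes both here and in the proof in [4]. See also Remark 3.7.

**Proposition 3.2.** *Assume $(A0)$, and put $\widehat L_k:=\frac1{N_k}\sum_j\mathcal L(\xi_j^k)$ and $c:=\min\{\gamma,\mu\theta\}$. Almost surely, the line search stops and $\alpha_k\ge c/\widehat L_k$.*

*Proof.* Since $G_k$ is $\widehat L_k$-Lipschitz, every $a\le\mu/\widehat L_k$ satisfies (3.1). So the search stops, and either $\alpha_k=\gamma$ or $\alpha_k/\theta>\mu/\widehat L_k$. Finally, $\widehat L_k\ge1$. □

### 3.2 Almost sure convergence

Let $\mathcal F_k:=\sigma(\xi^i,\eta^i:i<k)$. The remaining assumptions of [4] are as follows.

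**Assumption 3.1** $(A1)$**.** $X^*\ne\emptyset$.

**Assumption 3.2** $(A2)$**.** $F$ is $g$-pseudomonotone: for all $x,y\in\operatorname{dom}g$,

$$\langle F(x),y-x\rangle+g(y)-g(x)\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle+g(y)-g(x)\ge0.$$

**Assumption 3.3** $(A3)$**.** All the variables $\xi_j^k,\eta_j^k$ are independent copies of $\xi$, and $\sum_k1/N_k<\infty$.

The next three lemmas assume $(A0)$–$(A3)$ and concern one iteration. The point $x^k$ is $\mathcal F_k$-measurable and $(\xi^k,\eta^k)$ is independent of $\mathcal F_k$. Conditioning on $\mathcal F_k$ therefore amounts to treating $x=x^k$ as deterministic, and we do so. Fix any $x^*\in X^*$, drop the index $k$, and write

$$r:=x-y,\qquad w:=\alpha(G(x)-F(y)),\qquad m:=x-\beta(r-w),\qquad d:=\|x-x^*\|.$$

Thus $m$ is the point that (3.2) would produce if the second batch were exact. The two errors to be controlled are

$$e:=\|G(x)-F(x)\|,\qquad\Delta:=\max\{\|w\|-\mu\|r\|,\,0\}.$$

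Here $\Delta$ is the amount by which (3.1) fails when $G(y)$ is replaced by $F(y)$.

The first lemma is deterministic. It is Tseng's argument [10] with errors, as in [2, 4].

**Lemma 3.3** (recursive error bound)**.** *We have*

$$\|m-x^*\|^2\le d^2-\frac A2\alpha^2H(x)^2+e^2+9\Delta^2.$$

*Proof.* By Lemma 2.1, $v:=r/\alpha-G(x)\in\partial g(y)$. This and $(A2)$ give

$$\langle v,y-x^*\rangle\ge g(y)-g(x^*)\ge-\langle F(y),y-x^*\rangle.$$

Since $\alpha(v+F(y))=r-w$, we get $\langle r-w,y-x^*\rangle\ge0$, that is, $\langle r-w,x-x^*\rangle\ge\langle r-w,r\rangle$. Hence

$$\begin{aligned}\|m-x^*\|^2&\le d^2-2\beta\langle r-w,r\rangle+\beta^2\|r-w\|^2\\&=d^2-\|r\|^2+\|(1-\beta)r+\beta w\|^2\\&\le d^2-\|r\|^2+\big(|1-\beta|\|r\|+\beta\mu\|r\|+\beta\Delta\big)^2\\&\le d^2-A\|r\|^2+9\Delta^2.\end{aligned}$$

The last step uses $\beta^2<3$ and the Cauchy–Schwarz inequality in the form $(s+t+u)^2\le2s^2+6t^2+3u^2$.

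The inclusion $v\in\partial g(y)$ also says that $y=\operatorname{prox}_g(y+v)$. By nonexpansiveness and $\alpha<1$,

$$H(x)\le\|r\|+\|y+v-x+F(x)\|\le\|r\|+\Big(\frac1\alpha-1\Big)\|r\|+e=\frac{\|r\|}\alpha+e.$$

So $\|r\|^2\ge\frac12\alpha^2H(x)^2-e^2$, and the lemma follows because $0<A<1$. □

The next lemma takes the place of the empirical process bound.

**Lemma 3.4** (bound on oracle error)**.** *With $\tau:=(\delta(x^*)+\Lambda d)/\sqrt N$, we have*

$$|e|_2\le\tau,\qquad\|y-x^*\|\le2Ld+e,\qquad|\Delta|_2\le\frac{8L\tau}{1-\theta}.$$

*Proof.* The first bound is Lemma 2.2. For $a\in\Gamma$, consider the deterministic point $z_a:=\operatorname{prox}_{ag}[x-aF(x)]$. Since $x^*=\operatorname{prox}_{ag}[x^*-aF(x^*)]$, nonexpansiveness gives

$$\|z_a-x^*\|\le(1+aL)d\le2Ld,\qquad\|y-z_\alpha\|\le e.\tag{3.3}$$

This proves the second bound, and also $\|r\|\le3Ld+e$.

If $\widehat L\le2L$, then $G-F$ is $3L$-Lipschitz. By (3.1) and (3.3),

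$$\Delta\le\alpha\|(G-F)(y)\|\le\alpha\|(G-F)(z_\alpha)\|+3Le.$$

If $\widehat L>2L$, we use only the Lipschitz continuity of $F$:

$$\Delta\le\|w\|\le e+L\|r\|\le2Le+3L^2d.$$

In both cases,

$$\Delta\le\sum_{a\in\Gamma}a\|(G-F)(z_a)\|+3Le+3L^2d\,\mathbf 1_{\{\widehat L>2L\}}.\tag{3.4}$$

The right side involves neither $\alpha$ nor $y$. By Lemma 2.2 and (3.3), $|(G-F)(z_a)|_2\le2L\tau$ for every $a$. Chebyshev's inequality gives $\mathbb P(\widehat L>2L)\le\Lambda^2/(NL^2)$. As $\sum_{a\in\Gamma}a\le1/(1-\theta)$, the triangle inequality for $|\cdot|_2$ in (3.4) yields

$$|\Delta|_2\le\frac{2L\tau}{1-\theta}+3L\tau+\frac{3L\Lambda d}{\sqrt N}\le\frac{8L\tau}{1-\theta}.\qquad\square$$

**Lemma 3.5** (stochastic quasi-Fejér property)**.** *Put $\rho:=Ac^2/(2L^2)$ and $C:=1208\Lambda^2/(1-\theta)^2$. For all $x^*\in X^*$ and $k\ge0$,*

$$\mathbb E\big[\|x^{k+1}-x^*\|^2\,\big|\,\mathcal F_k\big]\le\|x^k-x^*\|^2-\rho H(x^k)^2+\frac C{N_k}\big(\delta(x^*)^2+\Lambda^2\|x^k-x^*\|^2\big).\tag{3.5}$$

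*Proof.* By (3.2), $x^{k+1}=m-\beta\alpha\zeta$, where $\zeta:=\widehat F(y,\eta^k)-F(y)$. Given $\xi^k$, the quantities $m,\alpha,y$ are fixed and $\zeta$ has mean zero. Hence

$$\mathbb E\|x^{k+1}-x^*\|^2\le\mathbb E\|m-x^*\|^2+3|\zeta|_2^2.$$

Lemma 2.2, applied given $\xi^k$, and Lemma 3.4 show that

$$|\zeta|_2\le\frac{\delta(x^*)+\Lambda(2Ld+\tau)}{\sqrt N}\le3\Lambda\tau.$$

By Proposition 3.2 and Jensen's inequality, $\mathbb E[\alpha^2]\ge c^2/L^2$. Lemmas 3.3 and 3.4 now give

$$\mathbb E\|x^{k+1}-x^*\|^2\le d^2-\rho H(x)^2+\Big(1+\frac{576L^2}{(1-\theta)^2}+27\Lambda^2\Big)\tau^2.$$

The bracket is at most $C/2$, and $\tau^2\le2(\delta(x^*)^2+\Lambda^2d^2)/N$. □

**Theorem 3.6** (asymptotic convergence)**.** *Under $(A0)$–$(A3)$, almost surely the sequence $\{x^k\}$ of Algorithm 1 is bounded, $H(x^k)\to0$, $\operatorname{dist}(x^k,X^*)\to0$, and every cluster point lies in $X^*$. In fact, $\{x^k\}$ converges almost surely to a point of $X^*$. Moreover, $\sup_k\mathbb E\|x^k\|^2<\infty$ and $\sum_k\mathbb E[H(x^k)^2]<\infty$.*

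*Proof.* We use the normalization of Robbins and Siegmund [9]. Fix $x^*\in X^*$ and put

$$V_k:=\|x^k-x^*\|^2+\frac{\delta(x^*)^2}{\Lambda^2},\qquad P_k:=\prod_{i<k}\Big(1+\frac{C\Lambda^2}{N_i}\Big).$$

By $(A3)$, $P_k$ increases to a finite limit $P$. By (3.5),

$$\mathbb E\Big[\frac{V_{k+1}}{P_{k+1}}\,\Big|\,\mathcal F_k\Big]\le\frac{V_k}{P_k}-\frac\rho PH(x^k)^2.$$

Taking expectations and summing, we get $\mathbb E[V_k]\le PV_0$ and $\rho\sum_k\mathbb E[H(x^k)^2]\le PV_0$. In particular, $H(x^k)\to0$ almost surely.

By Lemma 2.3, $V_k/P_k$ converges almost surely, and hence so does $\|x^k-x^*\|$. So $\{x^k\}$ is bounded. Its cluster points are zeros of $H$ and thus lie in $X^*$. Together with boundedness, this gives $\operatorname{dist}(x^k,X^*)\to0$.

For the whole sequence we argue as in [3]. Almost surely, $\|x^k-u\|$ converges for all $u$ in a countable dense subset of $X^*$. If $\bar x\in X^*$ is a cluster point, the limit equals $\|\bar x-u\|$. So $\limsup_k\|x^k-\bar x\|\le2\|\bar x-u\|$, which can be made arbitrarily small. □

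**Remark 3.7.** Assumption $(A3)$ must refer to the batches actually used. If it is imposed only on the raw draws, the redrawing rule of [4] can destroy convergence.

To see this, let $g$ be the indicator of $[0,\infty)\subset\mathbb R$, and let $f(x,\xi)=\xi$ with $\xi$ uniform on $\{-1,3\}$. Take $\beta=1$ and $N_k=(k+1)^2$. Then $X^*=\{0\}$ and $\alpha_k=\gamma$. Let $s_k$ be the mean of the first batch drawn at iteration $k$, and $t_k$ the mean of $\eta^k$. We have

$$\mathbb P(s_k=t_k)=\binom{2N_k}{N_k}4^{-N_k}\ge\frac1{2(k+1)}.$$

By the Borel–Cantelli lemmas, almost surely $s_k,t_k\to1$ and $s_k=t_k$ infinitely often.

Suppose that $x^k\to0$. For large $k$ with $s_k=t_k$, either $x^k=0$, or the first batch is kept, $y^k=0$ and $x^{k+1}=0$. So $x^k=0$ infinitely often. But when $x^k=0$, redrawing forces a negative batch mean, and then $x^{k+1}=-\gamma t_k$. Since $t_k\to1$, this is a contradiction.

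## 4 Convergence Rate and Oracle Complexity Analysis

We now derive from (3.5) the counterparts of Theorems 4.2, 4.3 and 4.5 of [4], by the same summation arguments as there. Our $\rho$ is at least as large as the one in [4], because $L\le\Lambda$. The other constants are different, and we have not optimized them.

**Theorem 4.1** (sublinear convergence rate)**.** *Assume $(A0)$–$(A3)$ with $N_k=\mathcal N\lceil(k+\lambda)(\ln(k+\lambda))^{1+b}\rceil$, where $\mathcal N\in\mathbb N$, $b>0$ and $\lambda>2$. For $x^*\in X^*$, the number $M:=\sup_k\mathbb E\|x^k-x^*\|^2$ is finite, and for all $k\ge0$,*

$$\min_{i\le k}\mathbb E[H(x^i)^2]\le\frac Q{k+1},\qquad Q:=\frac1\rho\Big(\|x^0-x^*\|^2+\frac{C(\delta(x^*)^2+\Lambda^2M)}{\mathcal Nb(\ln(\lambda-1))^b}\Big).$$

*Proof.* The proof of Theorem 3.6 gives $M\le PV_0$. Take expectations in (3.5), sum, and use

$$\sum_{i\ge0}\frac1{N_i}\le\int_{\lambda-1}^\infty\frac{dt}{\mathcal Nt(\ln t)^{1+b}}=\frac1{\mathcal Nb(\ln(\lambda-1))^b}.\qquad\square$$

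The statement in [4] allows $\lambda>0$, but its bound also needs $\ln(\lambda-1)>0$.

**Theorem 4.2** (oracle complexity)**.** *In the setting of Theorem 4.1, let $\varepsilon>0$ and $K:=\lceil Q/\varepsilon\rceil$. Then $\min_{i\le K}\mathbb E[H(x^i)^2]\le\varepsilon$. Almost surely, iterations $0,\dots,K$ evaluate $f$ at most*

$$(K+1)N_K\Big(3+\log_{1/\theta}\frac{\gamma\max_{i\le K}\widehat L_i}c\Big)$$

*times. The expected number of evaluations obeys the same bound with $L$ in place of $\max_i\widehat L_i$, and is $\mathcal O(\varepsilon^{-2}(\ln\varepsilon^{-1})^{1+b})$ as $\varepsilon\to0$.*

*Proof.* The first claim follows from Theorem 4.1. If $\alpha_i=\gamma\theta^{l_i}$, then iteration $i$ uses $(l_i+3)N_i$ evaluations. Proposition 3.2 gives $l_i\le\log_{1/\theta}(\gamma\widehat L_i/c)$, so $\mathbb E[l_i]\le\log_{1/\theta}(\gamma L/c)$ by Jensen's inequality. Now sum over $i\le K$ and use $N_i\le N_K$. □

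For fixed algorithm parameters, the expected cost is bounded in terms of $\varepsilon$, $L$, $\Lambda$, $\delta(x^*)$ and $\|x^0-x^*\|$ alone. The corresponding bound in [4] has an explicit factor $n$.

In the last result, the error bound is stated in the form in which it is used in [4].

**Theorem 4.3** (linear convergence rate)**.** *Assume $(A0)$–$(A3)$, and let $X^*$ be bounded. Let $K\in\mathbb N$ and $\kappa,\varrho>0$ satisfy $\varphi:=1-\rho/\kappa^2+C\Lambda^2/N_0\in(0,1)$. Suppose that, for all $k\le K$,*

$$\operatorname{dist}(x^k,X^*)\le\kappa H(x^k)\ \text{ almost surely},\qquad N_k\ge\max\{N_0,\varrho\varphi^{-k}\}.$$

*Then, with $\mathcal D:=C\sup_{u\in X^*}\delta(u)^2<\infty$, for all $k\le K$,*

$$\mathbb E[\operatorname{dist}^2(x^{k+1},X^*)]\le\varphi^k\Big(\varphi\operatorname{dist}^2(x^0,X^*)+(k+1)\frac{\mathcal D}\varrho\Big).$$

*Proof.* Lemma 2.2 with $N=1$ shows that $\mathcal D$ is finite. The proof of Lemma 3.5 treats $x^k$ as deterministic, so we may take for $x^*$ a point of the closed set $X^*$ nearest to $x^k$. This gives

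$$\mathbb E[\operatorname{dist}^2(x^{k+1},X^*)]\le\varphi\,\mathbb E[\operatorname{dist}^2(x^k,X^*)]+\varphi^k\mathcal D/\varrho,$$

and the claim follows by induction. □

## 5 Conclusion

Under $(A0)$–$(A3)$, the convergence theorem of He and Long follows from one deterministic inequality, the pointwise bound (3.4) and Doob's theorem. The line search chooses among geometrically decreasing step sizes, so the oracle needs to be controlled only at a fixed sequence of points with summable weights. No uniform estimate over a ball is needed, and with it the fourth moments and the explicit dimension factor disappear.

## References

[1] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[2] R.I. Boţ, P. Mertikopoulos, M. Staudigl and P.T. Vuong, Minibatch forward-backward-forward methods for solving stochastic variational inequalities, *Stoch. Syst.* 11 (2021) 112–139.

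[3] P.L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.* 25 (2015) 1221–1248.

[4] Y.H. He and X.J. Long, A variance-based proximal backward-forward algorithm with line search for stochastic mixed variational inequalities, *Pac. J. Optim.* 18 (2022) 713–735.

[5] A.N. Iusem, A. Jofré, R.I. Oliveira and P. Thompson, Extragradient method with variance reduction for stochastic variational inequalities, *SIAM J. Optim.* 27 (2017) 686–724.

[6] A.N. Iusem, A. Jofré, R.I. Oliveira and P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, *SIAM J. Optim.* 29 (2019) 175–206.

[7] H. Jiang and H. Xu, Stochastic approximation approaches to the stochastic variational inequality problem, *IEEE Trans. Autom. Control* 53 (2008) 1462–1475.

[8] H. Robbins and S. Monro, A stochastic approximation method, *Ann. Math. Stat.* 22 (1951) 400–407.

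[9] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: *Optimizing Methods in Statistics*, Academic Press, New York, 1971, pp. 233–257.

[10] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000) 431–446.

[11] Q. Wang, U.V. Shanbhag and Y. Xie, A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals: weakening boundedness of gradient, arXiv:2610.37947, 2026.

[12] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, 1991.

[13] Z. Xiao, U.V. Shanbhag and Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants, arXiv:2610.41065, 2026.

[14] Z.P. Yang, Y.L. Wang and G.H. Lin, Variance-based modified backward-forward algorithm with line search for stochastic variational inequality problems and its applications, *Asia-Pac. J. Oper. Res.* 37 (2020): 2050011.
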